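\documentclass{llncs}
\usepackage{amsmath,amssymb,stmaryrd}

\newcommand{\HA}{\mathrm{HA}_{\longrightarrow}}
\newcommand{\SN}{\mathcal{SN}}
\newcommand{\CR}{\mathcal{CR}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\imp}{\Rightarrow}
\newcommand{\lra}{\longrightarrow}
\newcommand{\red}{\triangleright}
\newcommand{\den}[1]{\llbracket #1\rrbracket}
\newcommand{\code}[1]{\lceil #1\rceil}
\newcommand{\fst}{\mathit{fst}}
\newcommand{\snd}{\mathit{snd}}
\newcommand{\inj}{\mathit{inj}}
\newcommand{\pred}{\mathit{pred}}
\newcommand{\call}{\mathit{call}}
\newcommand{\val}{\mathit{val}}
\newcommand{\mk}{\mathit{mk}}
\newcommand{\ask}{\mathit{ask}}
\newcommand{\nat}{\mathit{nat}}
\newcommand{\bg}{\mathit{big}}
\newcommand{\Win}{\mathit{Win}}
\newcommand{\Lose}{\mathit{Lose}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bL}{\mathbf{L}}
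\newcommand{\bM}{\mathbf{M}}
\newcommand{\upto}{{\upharpoonright}}

\begin{document}
\title{Arithmetic modulo has no hyperarithmetical pre-model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We prove that Dowek and Werner's presentation of arithmetic in Deduction
modulo, with its recursive rule for the predicate $N$, has no
hyperarithmetical pre-model, and that the least fixpoint used in their
predicative cut elimination proof is $\Pi^1_1$-complete.
\end{abstract}

A normalization proof by reducibility attaches a set of proof-terms to each
proposition. In Deduction modulo these sets form a pre-model, and proofs
normalize in every theory that has one \cite{DW03}. Dowek and Werner
\cite{DW05} have applied this method to a presentation $\HA$ of Heyting
arithmetic, in which the natural numbers are described by the rule
\begin{equation}\label{rule}
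N(n)\lra\forall p~(0\in p\imp\forall y~(N(y)\imp y\in p\imp S(y)\in p)\imp n\in p).
\end{equation}
The inner occurrence of $N$ turns the proofs of $N(n)$ into Parigot's numerals
\cite{Parigot} and provides G\"odel's recursor. Without it, one gets an
iterator.

Two pre-models are given in \cite{DW05}. The second is designed to be
predicative, and it is remarked that it could be formalized in Martin-L\"of's
type theory with one universe. It does avoid quantifying over all reducibility
candidates, but it still interprets $N$ by the least fixpoint of a monotone
function $\Phi$. How complex is this fixpoint, and would another one be simpler?
One expects a modest answer. The rule describes finite objects, the theory is
conservative over Heyting arithmetic, and for the iterator rule the same
construction gives $\Pi^0_3$ sets.

We show that the least fixpoint of $\Phi$ is $\Pi^1_1$-complete, that it is
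reached only at stage $\omega_1^{CK}$, and that the greatest fixpoint is
$\Sigma^1_1$-complete. Our main result is that no other choice helps. In
\emph{every} pre-model of $\HA$, whatever its domains, every hyperarithmetical
set is many-one reducible to the candidate $\den{N(0)}$. This is optimal, as no
other set is computable from $\den{N(0)}$ in all pre-models.

Thus no pre-model of $\HA$ is predicatively definable in Kreisel's sense
\cite{Kreisel}. Nor can one be built in type theory with one universe and no
W-types, if $\den{N(0)}$ is to be a small predicate. The remark of \cite{DW05},
read in this way, does not hold for the rule (\ref{rule}). These results concern
pre-models. They do not call the normalization theorem into question, and they
do not exclude a predicative proof of it by another method.

The interpretation of positive recursive types by fixpoints on candidates is due
to Mendler \cite{Mendler}. Abel and Altenkirch \cite{AA} have avoided the
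Knaster--Tarski theorem for strictly positive types, whereas the inner
occurrence of $N$ is positive but not strictly so. It is known that some
positive arithmetical operators have no hyperarithmetical fixpoint
\cite{Gregoriades}, and that the existence of fixpoints for all of them, with
parameters, is equivalent to arithmetical transfinite recursion \cite{Avigad}.
These results use operators built for the purpose. We know of no earlier lower
bound of this kind on all the reducibility interpretations of a given type.

The proof encodes a game in the interaction between the elements of a candidate
and the step functions to which they can be applied. Opposing terms and tests is
familiar from classical realizability \cite{Krivine}, and our finite
observations are in the spirit of domain logic \cite{Abramsky}. The difficulty
is that an arbitrary fixpoint comes with no induction principle. To show that a
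term is outside it, we need another term that provably is a legal step function
and that makes the first one diverge.

\section{Arithmetic modulo and its pre-models}

\subsection{Proof-terms}

We follow \cite{DW05}. Proof-terms are untyped. They are variables,
\emph{introductions}
\[\lambda\alpha~\pi,\quad \lambda x~\pi,\quad \langle\pi,\pi'\rangle,\quad
\langle t,\pi\rangle,\quad i(\pi),\quad j(\pi),\quad I,\]
and \emph{eliminations}, whose main argument is here written $\pi$,
\[(\pi~\pi'),\ \ (\pi~t),\ \ \fst(\pi),\ \ \snd(\pi),\ \
\delta(\pi,\alpha\,\pi_1,\beta\,\pi_2),\ \ \delta_\bot(\pi),\ \
\delta_\exists(\pi,x\alpha\,\pi').\]
The letters $x,y,p$ denote variables of the language and $t$ a term of the
language. Other bound variables are proof variables. Substitution always avoids
capture. The reduction $\red$ contracts, in any context, an elimination of an
introduction of the same kind. It is orthogonal, hence confluent.

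We write $\SN$ for the set of strongly normalizing proof-terms, and $\nu(\pi)$
for the supremum of the lengths of the reductions from $\pi$. It is finite
exactly when $\pi\in\SN$. We write $\pi\leadsto\pi'$ when $\pi$ reduces to a
term that has $\pi'$ as a subterm. In this case $\nu(\pi)\geq\nu(\pi')$.

A proof-term is \emph{neutral} if it is not an introduction. A \emph{candidate}
is a subset of $\SN$ that is closed under reduction and contains every neutral
term whose one-step reducts it contains. The set of candidates is $\CR$. Every
candidate contains the variables and the closed term $\star=\delta_\bot(I)$.

A \emph{frame} is an elimination with a hole as its main argument, and $E$
denotes a possibly empty nest of frames. A step $E[\pi]\red E[\pi']$ contracting
the redex $\pi$ is \emph{safe} if the proof-terms that it substitutes or
discards are in $\SN$. The following standard fact will be used constantly.

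\begin{proposition}[Expansion]\label{expansion}
If $\pi$ reduces by safe steps to an element of a candidate $C$, then
$\pi\in C$.
\end{proposition}

\begin{proof}
Consider one step $E[\pi]\red E[\pi']$. The components of the redex and of the
frames are in $\SN$, either by hypothesis or because an instance of them occurs
in $E[\pi']$. We use induction on the sum of their values of $\nu$. The term
$E[\pi]$ is neutral. Each of its one-step reducts is either $E[\pi']$, or a term
of the same form whose contractum is a reduct of $E[\pi']$. \qed
\end{proof}

Let $\overline{0}=\lambda g\lambda a~a$ and
$\overline{k+1}=\lambda g\lambda a~(g~(\overline{k}~g~a))$. By expansion, if
$C_0,\dots,C_k$ are candidates, $a\in C_0$, and $g\in\SN$ maps each $C_m$ into
$C_{m+1}$, then $(\overline{k}~g~a)\in C_k$. The terms $\inj=\lambda u~i(u)$ and
$\pred=\lambda u~\delta(u,\alpha\,\alpha,\beta\,\beta)$ map $\SN$ into $\SN$.

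\subsection{Pre-models}

The theory $\HA$ has a sort $\iota$ of numbers and a sort $\kappa$ of classes.
We shall use only two of its rules: the rule (\ref{rule}) and the comprehension
rule $x\in f_\top\lra\top$.

A \emph{pre-model} interprets the sorts by sets $M_\iota$ and $M_\kappa$, the
function symbols by functions, and the predicate symbols by functions with
values in $\CR$. Each proposition then denotes a candidate, and congruent
propositions are required to denote the same one. We have
$\den{\top}=\den{\bot}=\SN$ and, by \cite[Proposition 1]{DW05},
\begin{itemize}
\item $\pi\in\den{A\imp B}_\phi$ if and only if $(\pi~\sigma)\in\den{B}_\phi$
for all $\sigma\in\den{A}_\phi$,
\item $\pi\in\den{\forall x~A}_\phi$ if and only if
$(\pi~t)\in\den{A}_{\phi,m/x}$ for all terms $t$ and all elements $m$ of the
domain of $x$.
\end{itemize}
We identify proof-terms with their G\"odel numbers. A set is
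\emph{hyperarithmetical} if it is both $\Pi^1_1$ and $\Sigma^1_1$. Our reference
for these classes is \cite{Sacks}.

\subsection{The function $\Phi$}\label{phi}

\begin{definition}
Let $P$ and $f$ be elements of $\CR^\Nat$. A \emph{$(P,f)$-pair} is a pair of
proof-terms $(a,g)$ such that $a\in f(0)$ and $(g~t~\rho~\pi)\in f(m+1)$ for all
$m$, $t$, $\rho\in P_m$ and $\pi\in f(m)$. The candidate $\Phi(P)_n$ is the set
of the $\pi$ such that $(\pi~t~a~g)\in f(n)$ for all $t$, all $f$ and all
$(P,f)$-pairs $(a,g)$.
\end{definition}

The function $\Phi$ is monotone. Each of its fixpoints is the interpretation of
$N$ in a pre-model with $M_\iota=\Nat$ and $M_\kappa=\CR^\Nat$
\cite[Section 5]{DW05}.

Section 6 of \cite{DW05} removes the quantification over $f$. For
$a,g\in\SN$, let $C_0$ be the least candidate containing $a$, and $C_{m+1}$ the
least one containing the strongly normalizing terms $(g~t~\rho~\pi)$ with
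$\rho\in P_m$ and $\pi\in C_m$. The pair $(a,g)$ is \emph{Peano} if all the
terms of this form are in $\SN$. A Peano pair is a $(P,f)$-pair for
$f=(C_m)_m$. Conversely, a $(P,f)$-pair is Peano and satisfies
$C_m\subseteq f(m)$, by induction on $m$. Hence
\[\Phi(P)_n=\{\pi\in\SN\mid(\pi~t~a~g)\in C_n
\mbox{ for all $t$ and all Peano pairs }(a,g)\}.\]
So both constructions use the same function $\Phi$. This function is
arithmetical, since the sets $C_m$ are uniformly recursively enumerable in $P$.

\begin{remark}
For the iterator rule, the argument $\rho$ and the parameter $P$ disappear. The
sets $C_m$ are then recursively enumerable, being Peano is $\Pi^0_2$, and the
formula above defines a $\Pi^0_3$ interpretation of $N$.
\end{remark}

\section{Proofs and their tests}

We first extract from an arbitrary pre-model a situation that is symmetric
between two \emph{sides}. Side $0$ holds the elements of the candidates
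interpreting $N$, and side $1$ holds the functions that terminate on all of
them. A term of either side can be called on a term of the other, and it can
announce a number.

\begin{definition}\label{interface}
We set
\begin{align*}
\call_0(\rho,\tau)&=(\rho~f_\top~\star~\lambda y\lambda r\lambda u~(\tau~r)),&
\call_1(\tau,\rho)&=(\tau~\rho),\\
\val_0(\rho)&=(\rho~f_\top~i(\star)~\lambda y\lambda r\lambda u~i(u)),&
\val_1(\tau)&=(\tau~\star),
\end{align*}
\begin{align*}
\mk_0(k,h)&=\lambda p\lambda a\lambda g~(\overline{k}~(g~0~\star)~
\fst(\langle a,(h~\lambda r~(g~0~r~\star))\rangle)),\\
\mk_1(k,h)&=\lambda r~i(\overline{k}~\inj~(h~r)),
\end{align*}
and $\ask_s(v,k,h)=\call_s(v,\mk_{1-s}(k,h))$ for $s=0,1$.
\end{definition}

\begin{proposition}\label{compute}
Let $v=\mk_s(k,h)$ and $w=\mk_{1-s}(l,h')$. Then $\call_s(v,w)\leadsto(h~w)$,
and $\val_s(v)$ reduces to a term of the form $i^{k+1}(\pi)$.
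\end{proposition}

\begin{proof}
By computation. For $s=0$ the call produces the subterm
$(h~\lambda r~(w~r))$, and $\lambda r~(w~r)\red w$ because $w$ is an
abstraction. \qed
\end{proof}

\begin{definition}[Adequate pair]
Let $Y\subseteq X\subseteq\SN$ with $\star\in X$. Put $X_0=X$ and
$X_1=\{\tau\mid(\tau~\rho)\in\SN\mbox{ for all }\rho\in X\}$. The pair $(Y,X)$
is \emph{adequate} if, for $s=0,1$,
\begin{enumerate}
\item[(A1)] $\call_s(v,w)$ and $\val_s(v)$ are in $\SN$ whenever $v\in X_s$ and
$w\in X_{1-s}$,
\item[(A2)] if $(h~w)\in\SN$ for all $w\in X_{1-s}$, then $\mk_s(k,h)\in X_s$
for all $k$, and moreover $\mk_0(0,h)\in Y$ when $s=0$.
\end{enumerate}
\end{definition}

Notice that $\star\in X_1\subseteq\SN$. For $s=1$, both conditions follow from
the definition of $X_1$ and expansion.

\begin{proposition}\label{adequate}
In every pre-model of $\HA$, the sets $Y=\den{N(0)}$ and
$X=\bigcup_{m\in M_\iota}\hat N(m)$ form an adequate pair.
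\end{proposition}

\begin{proof}
Let $\mathit{Step}$ be the proposition
$\forall y~(N(y)\imp y\in p\imp S(y)\in p)$.

For (A1), assign to $p$ the denotation of $f_\top$. All the propositions
$t\in p$ then denote $\SN$. If $\tau\in X_1$, the terms
$\lambda y\lambda r\lambda u~(\tau~r)$ and $\lambda y\lambda r\lambda u~i(u)$
are in $\den{\mathit{Step}}$ by expansion. We conclude with the rule
(\ref{rule}).

For (A2), assign any value to $p$, and let $a\in\den{0\in p}$ and
$g\in\den{\mathit{Step}}$. As $\star$ belongs to all candidates, we have
$\lambda r~(g~0~r~\star)\in X_1$. Hence $h$ applied to this term is in $\SN$,
and the projection in $\mk_0(k,h)$ is in $\den{0\in p}$. Moreover
$(g~0~\star)$ maps $\den{S^m(0)\in p}$ into $\den{S^{m+1}(0)\in p}$. Thus
$(\mk_0(k,h)~t~a~g)\in\den{S^k(0)\in p}$ for all $t$, and by the rule
(\ref{rule}), $\mk_0(k,h)\in\den{N(S^k(0))}$. \qed
\end{proof}

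\section{Probes}

In this section we fix a side $s$, and omit it as an index. Our aim is to build
a function that diverges on an argument that passes an infinite sequence of
finite observations, and terminates on an element of $X_s$ that fails one.

\subsection{Running probes}

\begin{definition}[Probe, agenda]
\emph{Probes} are defined by
\[A::=\bg_k\mid A\vee A\mid\Diamond_k(A_0,\dots,A_n)\qquad(k,n\in\Nat).\]
A \emph{block} $(v:\bA)$ is formed with a proof-term $v$ and a nonempty sequence
of probes $\bA$. An \emph{agenda} is a finite list of blocks whose sequences are
finite, except for the last, which is infinite and given by a program. An agenda
is \emph{good} if its proof-terms are in $\SN$.
\end{definition}

Reading the blocks of an agenda in order gives an infinite sequence of
\emph{goals} $v:A$. The \emph{head} of the agenda is its first goal, and its
\emph{tail} is the agenda obtained by deleting this goal. For an infinite
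sequence $\bA$, we write $\bA\upto n$ for $(A_0,\dots,A_n)$.

Informally, $v$ passes $\bg_k$ if it announces a number at least $k$. It passes
$\Diamond_k\bA$ if, when given an argument that announces $k$, it calls this
argument on a term that passes all the probes of $\bA$. Success is never
returned as a value. Its effect is to start the rest of the agenda.

\begin{proposition}\label{interpreter}
There are a closed term $Q\in\SN$ and terms $\code{\Gamma}$, computable from the
agenda $\Gamma$, with the following properties. The term $\code{\Gamma}$ is
obtained by substituting the proof-terms of $\Gamma$ in a term that depends only
on its sequences of probes, and it is in $\SN$ if $\Gamma$ is good. Put
\begin{align*}
R(\Gamma)&=(\code{\Gamma}~Q),&
D(\pi,\Gamma)&=(\delta(\pi,\alpha\,\code{\Gamma},\beta\,\code{\Gamma})~Q),\\
F(\bA,\Gamma)&=\lambda w~R((w:\bA)\,\Gamma),&
F(\bA)&=\lambda w~R((w:\bA)),
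\end{align*}
where $\bA$ is finite in $F(\bA,\Gamma)$ and infinite in $F(\bA)$. If $\Gamma$
has head $v:A$ and tail $\Gamma'$, then $R(\Gamma)$ reduces in at least one step
to
\[\begin{array}{ll}
D((\overline{k}~\pred~\val(v)),\Gamma')&\mbox{if }A=\bg_k,\\[2pt]
\langle R((v:B)\,\Gamma'),R((v:C)\,\Gamma')\rangle\quad&\mbox{if }A=B\vee C,\\[2pt]
\ask(v,k,F(\bA,\Gamma'))&\mbox{if }A=\Diamond_k\bA.
\end{array}\]
These steps are safe if $\Gamma$ is good.
\end{proposition}

\begin{proof}
We use self-application, in such a way that a recursive call unfolds only when
it reaches head position. Consider a program with labels $1,\dots,n$. The label
$q$ has a body $b_q\in\SN$, whose free variables are some parameters $\vec u$
and a variable $z$. Put
\[Q=\lambda c~(c~(\lambda z\lambda\vec u~b_1)\dots(\lambda z\lambda\vec u~b_n)),
\qquad
q\{\vec\pi\}=\lambda z~(z~(\lambda c_1\dots\lambda c_n~c_q)~z~\vec\pi).\]
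Then $Q\in\SN$, and $(q\{\vec\pi\}~Q)$ reduces to $(Q/z,\vec\pi/\vec u)b_q$. If
the terms $\vec\pi$ are in $\SN$, then so is $q\{\vec\pi\}$, and these steps are
safe.

Represent data in Scott's way: the $l$-th of $m$ constructors, applied to
$\vec\sigma$, is $\lambda c_1\dots\lambda c_m~(c_l~\vec\sigma)$. A jump is a
body $(q\{\vec\pi\}~z)$. A case analysis on the parameter $u$ is a body
\[(u~(\lambda\vec w~q_1\{\vec\pi_1\})\dots(\lambda\vec w~q_m\{\vec\pi_m\})~z).\]
Here the arguments are built from variables with constructors, or with the
operation that gives $\overline{k+1}$ from $\overline k$. These bodies are in
$\SN$. They execute by safe steps as long as the leaves of the data are in
$\SN$, since all the branches are then in $\SN$. Jumps and case analyses are the
instructions of a register machine on trees, so they can compute any computable
function.

Let $\code{\Gamma}$ be $1\{\gamma\}$, where $\gamma$ is the list of the blocks
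of $\Gamma$, with the proof-terms as leaves that are never inspected. The
program computes the head and the tail of $\Gamma$, then the numeral
$\overline k$ and the lists that occur in the required result. It ends with a
jump to one of three final labels. Their bodies are the three displayed terms,
with $z$ in place of $Q$, and with parameters in place of $v$, $\overline k$ and
the computed lists. These bodies are in $\SN$, because every recursive call in
them is blocked by the variable $z$. \qed
\end{proof}

\subsection{Failure}

We now fix an adequate pair.

\begin{proposition}\label{preserve}
Let $\Gamma$ be a good agenda with head $v:A$ and tail $\Gamma'$. If $v\in X_s$
and $R(\Gamma')\in\SN$, then $R(\Gamma)\in\SN$.
\end{proposition}

\begin{proof}
By induction on $A$, using Proposition \ref{interpreter} and expansion.

For $\bg_k$, the term $\pi=(\overline k~\pred~\val(v))$ is in $\SN$ by (A1). A
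reduction of $D(\pi,\Gamma')$ takes place inside its components, which are in
$\SN$, until it possibly reaches a reduct of $R(\Gamma')$. Hence it is finite.

For a disjunction, we apply the induction hypothesis to both components.

For $\Diamond_k\bA$, let $w\in X_s$. Applying the induction hypothesis to the
probes of $\bA$, from the last to the first, we get
$R((w:\bA)\,\Gamma')\in\SN$. Hence $(F(\bA,\Gamma')~w)\in\SN$. By (A2),
$\mk_{1-s}(k,F(\bA,\Gamma'))\in X_{1-s}$, and we conclude with (A1). \qed
\end{proof}

\begin{definition}[Failure]
A term $v$ \emph{fails} the probe $A$ if $R(\Gamma)\in\SN$ for every good agenda
$\Gamma$ with head $v:A$.
\end{definition}

\begin{proposition}\label{failure}
Let $v\in X_s$.
\begin{enumerate}
\item The term $v$ fails $\bg_k$ for all large enough $k$. It fails $\bg_0$ if
$\val(v)$ does not reduce to an injection.
\item If $v$ fails $A$ and $B$, then it fails $A\vee B$.
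\item If $v$ fails a probe of an infinite computable sequence $\bA$, then
$(F(\bA)~v)\in\SN$.
\end{enumerate}
\end{proposition}

\begin{proof}
1. Suppose that the normal form of $\val(v)$ begins with exactly $d$ injections,
and let $k\geq d$. The term $\pi=(\overline k~\pred~\val(v))$ is in $\SN$ and,
by confluence, does not reduce to an injection. So $D(\pi,\Gamma')\in\SN$ for
every good $\Gamma'$.

2. This is immediate from Proposition \ref{interpreter}.

3. Let $\Gamma_0=(v:\bA)$ and let $\Gamma_{m+1}$ be the tail of $\Gamma_m$. If
$v$ fails $A_m$, then $R(\Gamma_m)\in\SN$. Applying Proposition \ref{preserve}
$m$ times gives $R(\Gamma_0)\in\SN$. \qed
\end{proof}

\subsection{Continuity}

A strongly normalizing term can explore only a finite part of an agenda. This is
what allows us to turn the termination of a term on an infinite object into the
failure of a finite probe.

\begin{proposition}[Continuity]\label{continuity}
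Let $\bA$ be an infinite computable sequence of probes. If
$\ask(v,k,F(\bA))\in\SN$, then $v$ fails $\Diamond_k(\bA\upto m)$ for all large
enough $m$.
\end{proposition}

\begin{proof}
We define relations $\sim_n$ on proof-terms inductively. We write
$\Gamma\approx_n\Delta$ when $\Delta$ is good and the first $n$ goals of
$\Gamma$ and $\Delta$ have the same probes and $\sim_n$-related proof-terms. The
clauses are:
\begin{enumerate}
\item $(\vec\sigma/\vec\alpha)\pi\sim_n(\vec\sigma'/\vec\alpha)\pi$ if
$\sigma_l\sim_n\sigma'_l$ for all $l$ (the list may be empty),
\item $R(\Gamma)\sim_nR(\Delta)$ if $\Gamma\approx_n\Delta$,
\item $D(\pi,\Gamma)\sim_nD(\pi',\Delta)$ if $\pi\sim_n\pi'$ and
$\Gamma\approx_n\Delta$,
\item $F(\bB,\Gamma)\sim_nF(\bB,\Delta)$ if $\Gamma\approx_n\Delta$,
\item $F(\bA)\sim_nF(\bA\upto m,\Delta)$ if $m\geq n$ and $\Delta$ is good.
\end{enumerate}
The relation $\sim_{n+1}$ is included in $\sim_n$. For $\pi\in\SN$, let
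$\|\pi\|$ be the greatest number of steps that can be made from $\pi$, when a
step is either a reduction or the passage to an immediate subterm. It is finite
by K\"onig's lemma. We prove by induction on $n$ that
\[\mbox{if }\pi\in\SN,\ \|\pi\|<n\mbox{ and }\pi\sim_n\pi',
\mbox{ then }\pi'\in\SN.\]
The case $n=0$ is vacuous. Let $n>0$. By the induction hypothesis, every term
that is $\sim_{n-1}$-related to a proper subterm or to a proper reduct of $\pi$
is in $\SN$.

Nested uses of clause 1 can be merged, so that the substituted pairs come from
the other clauses. It follows that $\pi=E[\eta]$ and $\pi'=E'[\eta']$, as
follows. The frames of $E$ and $E'$ correspond one to one. They are either
ordinary frames of the same kind with related components, or frames
$D([~],\Gamma)$ and $D([~],\Delta)$ with $\Gamma\approx_n\Delta$. The terms
$\eta$ and $\eta'$ are the same variable, or introductions of the same kind
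related by clause 1, or a pair given by clause 2, 4 or 5. The components of the
frames of $E'$ are in $\SN$, by the induction hypothesis or because $\Delta$ is
good. There are four cases.

\emph{The terms $\eta$ and $\eta'$ are given by clause 2.} The two agendas have
the same first probe, and their tails are related by $\approx_{n-1}$.
Proposition \ref{interpreter} reduces $\pi$ and $\pi'$ to terms related by
$\sim_{n-1}$. The reduction of $\pi'$ is safe, and we conclude by expansion.

\emph{The term $\eta$ is an introduction and $E$ is empty.} The immediate
subterms of $\pi$ and $\pi'$ are related, so those of $\pi'$ are in $\SN$. For
clauses 4 and 5, they are related by clause 2, the bound variable being related
to itself.

\emph{The term $\eta$ forms a redex with the innermost frame.} Then so does
$\eta'$. Each term substituted or discarded in $\pi'$ is related to a proper
subterm of $\pi$, or is $\code{\Delta}$ for a good $\Delta$. So the step is safe
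in $\pi'$. For an ordinary redex, the contracta are related by clause 1. For a
frame $D$, they are related by clause 2. If $\eta$ and $\eta'$ are given by
clause 4 or 5, they are applied to terms $w\sim_nw'$ with $w'\in\SN$. The new
agendas are then related by $\approx_n$, and clause 2 applies again. We conclude
by expansion.

\emph{Otherwise.} The term $\eta'$ is a variable, or an introduction that does
not match the innermost frame, and it is in $\SN$. All the reductions of $\pi'$
take place inside $\eta'$ and the components of the frames, so $\pi'\in\SN$.

Now take $n>\|\ask(v,k,F(\bA))\|$ and $m\geq n$. By clauses 1 and 5, the term
$\ask(v,k,F(\bA\upto m,\Delta))$ is in $\SN$ for every good $\Delta$. We
conclude with Proposition \ref{interpreter} and expansion. \qed
\end{proof}

\section{A game}

\subsection{Comparing two trees}

Fix a uniformly computable family $(T_a)_{a\in\Nat}$ of nonempty trees on $\Nat$
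such that $\{a\mid T_a\mbox{ is well-founded}\}$ is $\Pi^1_1$-complete. We use
the usual game for comparing their ranks. A \emph{position} is a tuple
$(a,u,b,v)$ with $u\in T_a$ and $v\in T_b$, coded by a number. The \emph{moves}
are $(a,u,b,v)\to(b,v,a,u')$, where $u'$ is a child of $u$ in $T_a$. The
relation $\to$ is decidable. Let $\Win$ and $\Lose$ be the least sets of
positions such that
\begin{itemize}
\item $e\in\Win$ if $e\to d$ for some $d\in\Lose$,
\item $e\in\Lose$ if $d\in\Win$ whenever $e\to d$.
\end{itemize}

\begin{proposition}\label{game}
The sets $\Win$ and $\Lose$ are $\Pi^1_1$-hard. For every hyperarithmetical set
$H$, there is a computable function that maps $H$ into $\Win$ and the complement
of $H$ into $\Lose$.
\end{proposition}

\begin{proof}
Call a node well-founded if no infinite branch goes through it, and let
$e=(a,u,b,v)$. By induction on the definition, $v$ is well-founded if
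$e\in\Win$, and $u$ is well-founded if $e\in\Lose$.

If $u$ is well-founded and $v$ is not, then $e\in\Lose$, by induction on the
rank of $u$: each move can be answered by a move along an infinite branch of
$T_b$. Consequently, if $v$ is well-founded and $u$ is not, then $e\in\Win$.

Hardness follows by fixing one of the two trees to be ill-founded. For the last
assertion, compute from $n$ indices $a$ and $b$ such that $T_b$ is well-founded
exactly when $n\in H$, and $T_a$ exactly when $n\notin H$. Start from their
roots. \qed
\end{proof}

\subsection{The probes of a position}

Let $c$ be a computable function that takes every value infinitely often.

\begin{definition}
The computable sequences of probes $\bW^e$, $\bM^e$ and $\bL^e$ all begin with
$\bg_0$, and continue as follows:
\begin{align*}
W^e_{n+1}&=\Diamond_{c(n)}(\bM^{c(n)}\upto n)\mbox{ if $e\to c(n)$, and
$\bg_0$ otherwise},\\
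M^e_{n+1}&=\Diamond_0(\bL^e\upto n),\\
L^e_{n+1}&=\bg_{c(n)}\vee\bigvee\{\Diamond_0(\bW^d\upto n)\mid d<c(n),\ e\to d\}.
\end{align*}
We set $\pi_e=\mk_0(0,F_1(\bW^e))$ and $\tau_e=\mk_1(0,F_0(\bL^e))$.
\end{definition}

The sequence $\bW^e$ proposes all the moves in turn, and $\bL^e$ answers the
moves that are proposed to it. The sequence $\bM^e$ exchanges the function and
its argument. The terms $\pi_e$ and $\tau_e$ are closed, are computable from
$e$, and do not depend on any pre-model.

Say that $v$ \emph{tolerates} $\bA$ on side $s$ if
$\ask_s(v,k,F_s(\bA))\in\SN$ for all $k$.

\begin{proposition}\label{step}
Let $(Y,X)$ be adequate and $v\in X_s$.
\begin{enumerate}
\item If $v$ tolerates $\bM^d$ for some $d$ with $e\to d$, then
$(F_s(\bW^e)~v)\in\SN$.
\item If $v$ tolerates $\bL^e$, then $(F_s(\bM^e)~v)\in\SN$.
\item If $v$ tolerates $\bW^d$ for all $d$ with $e\to d$, then
$(F_s(\bL^e)~v)\in\SN$.
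\end{enumerate}
\end{proposition}

\begin{proof}
By Proposition \ref{failure}, it is enough to find a probe of the sequence that
$v$ fails. In the first two cases this is given by continuity, with $n$ large
and, in the first case, $c(n)=d$. In the third, choose $K$ such that $v$ fails
$\bg_K$. By continuity, for large $n$, the term $v$ fails the finitely many
probes $\Diamond_0(\bW^d\upto n)$ with $d<K$ and $e\to d$. Taking such an $n$
with $c(n)=K$, we get that $v$ fails $L^e_{n+1}$. \qed
\end{proof}

\begin{proposition}\label{diverge}
For every position $e$, the term $\call_0(\pi_e,\tau_e)$ is not in $\SN$.
\end{proposition}

\begin{proof}
Call \emph{matched} the triples
\[(\bW^e,0,\bL^e),\qquad(\bL^e,d,\bM^d)\mbox{ for }e\to d,\qquad(\bM^e,0,\bW^e).\]
By inspection, if $(\bA,k,\bB)$ is matched, then each probe $A_m$ has a disjunct
that is either $\bg_K$ with $K\leq k$, or $\Diamond_l(\bC\upto n)$ with
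$(\bB,l,\bC)$ matched.

Say that a term \emph{represents} $(k,\bA)$ on side $s$ at level $j$ if it is
$\mk_s(k,h)$, where either $h=F_{1-s}(\bA)$, or $h=F_{1-s}(\bA\upto n,\Gamma)$
with $\nu(R_{1-s}(\Gamma))\geq j$. It then does so at all lower levels. We prove
the following by induction on $j$.
\begin{quote}
Let $(\bA,k,\bB)$ be matched. If, at level $j$, the term $w$ represents some
$(k',\bA)$ on side $1-s$, and $v$ represents $(k,\bB)$ on side $s$, then
$\nu(\call_{1-s}(w,v))\geq j$.
\end{quote}

First, let $j'<j$ and let $\Gamma$ have head $v:A_m$ and tail $\Gamma'$, with
$\nu(R_s(\Gamma'))\geq j'$. We claim that $\nu(R_s(\Gamma))\geq j'+1$. Consider
the disjunct of $A_m$ given above. If it is $\bg_K$, then
$(\overline K~\pred~\val_s(v))$ reduces to an injection, by Proposition
\ref{compute}. So $R_s(\Gamma)$ reduces, in at least one step, to a term
containing $R_s(\Gamma')$. If it is $\Diamond_l(\bC\upto n)$, then
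$R_s(\Gamma)$ reduces, in at least one step, to a term containing
$\call_s(v,w')$, where $w'=\mk_{1-s}(l,F_s(\bC\upto n,\Gamma'))$. The term $w'$
represents $(l,\bC)$ at level $j'$, and the induction hypothesis applies to
$(\bB,l,\bC)$. This proves the claim.

Now, by Proposition \ref{compute},
$\call_{1-s}(w,v)\leadsto R_s(\Gamma_0)$, where the first block of $\Gamma_0$ is
$(v:\bA)$ or $(v:\bA\upto n)$. Let $\Gamma_1,\Gamma_2,\dots$ be the successive
tails, and let $m$ be the minimum of $j$ and the length of this block. We have
$\nu(R_s(\Gamma_m))\geq j-m$: this is trivial if $m=j$, and otherwise it holds
because $w$ has level $j$. Applying the claim $m$ times gives
$\nu(R_s(\Gamma_0))\geq j$.

Finally, $\pi_e$ and $\tau_e$ represent $(0,\bW^e)$ and $(0,\bL^e)$ at every
level. \qed
\end{proof}

\begin{proposition}\label{separate}
Let $(Y,X)$ be adequate. If $e\in\Win$ then $\pi_e\in Y$, and if $e\in\Lose$
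then $\pi_e\notin X$.
\end{proposition}

\begin{proof}
Say that $\bA$ \emph{terminates} if $(F_s(\bA)~v)\in\SN$ for both sides $s$ and
all $v\in X_s$. In this case, by (A2) and (A1), every element of $X_s$ tolerates
$\bA$. By Proposition \ref{step} and induction on the definition of $\Win$ and
$\Lose$, the sequence $\bW^e$ terminates for $e\in\Win$, and the sequences
$\bL^e$ and $\bM^e$ terminate for $e\in\Lose$.

So, by (A2), $\pi_e\in Y$ when $e\in\Win$, and $\tau_e\in X_1$ when
$e\in\Lose$. In the latter case $\pi_e\notin X$, by (A1) and Proposition
\ref{diverge}. \qed
\end{proof}

\begin{proposition}\label{hard}
If $(Y,X)$ is adequate, then every hyperarithmetical set is many-one reducible
to $Y$, and $Y$ is not hyperarithmetical.
\end{proposition}

\begin{proof}
The reduction is given by Propositions \ref{game} and \ref{separate}. If $Y$
were hyperarithmetical, its Turing jump would be too, and would be reducible to
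$Y$. \qed
\end{proof}

\section{The complexity of pre-models}

\subsection{Arbitrary pre-models}

\begin{theorem}\label{main}
In every pre-model of $\HA$, the candidate $\den{N(0)}$ is not
hyperarithmetical, and every hyperarithmetical set is many-one reducible to it.
Conversely, a set that is computable from $\den{N(0)}$ in every pre-model is
hyperarithmetical.
\end{theorem}

\begin{proof}
The first part follows from Propositions \ref{adequate} and \ref{hard}. For the
converse we use Kreisel's basis theorem \cite[Chapter III]{Sacks}: if $H$ is not
hyperarithmetical, then every nonempty $\Sigma^1_1$ class has a member in which
$H$ is not hyperarithmetical. It applies to the fixpoints of $\Phi$, which form
a nonempty arithmetical class. \qed
\end{proof}

\subsection{The least and the greatest fixpoints}

\begin{theorem}\label{extreme}
If $P$ is the least fixpoint of $\Phi$, then $\pi_e\in P_0$ exactly when
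$e\in\Win$, the set $P_0$ is $\Pi^1_1$-complete, and the iteration of $\Phi$
from the least sequence of candidates reaches $P$ at stage $\omega_1^{CK}$ and
not before. If $P$ is the greatest fixpoint, then $\pi_e\in P_0$ exactly when
$e\notin\Lose$, and $P_0$ is $\Sigma^1_1$-complete.
\end{theorem}

\begin{proof}
In both cases we use the adequate pair $(P_0,\bigcup_nP_n)$. Let $\mathcal{R}$
be the set formed with the sequences $\bW^e$ for $e\notin\Lose$, and the
sequences $\bL^e$ and $\bM^e$ for $e\notin\Win$. A position outside $\Lose$ has
a move to a position outside $\Win$, and all the moves from a position outside
$\Win$ lead outside $\Lose$. Hence Proposition \ref{step} gives:
\begin{quote}
$(\dagger)$ if $v\in X_s$ tolerates all the elements of $\mathcal{R}$, then
$(F_s(\bA)~v)\in\SN$ for all $\bA\in\mathcal{R}$.
\end{quote}

\emph{The least fixpoint.} Let $P'_n$ be the set of the elements of $P_n$ that
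tolerate all the elements of $\mathcal{R}$ on side $0$. Thus $\rho\in P_n$ is in
$P'_n$ when $(\rho~f_\top~\star~G)\in\SN$ for all the terms
\[G=\lambda y\lambda r\lambda u~(\mk_1(k,F_0(\bA))~r)
\qquad(k\in\Nat,\ \bA\in\mathcal{R}).\]
A variable fails $\bg_0$, so these terms $G$ are in $\SN$ by Proposition
\ref{failure}. It follows that $P'_n$ is a candidate, the condition on neutral
terms being checked by induction on $\nu(G)$.

By $(\dagger)$ and expansion, each $(\star,G)$ is a $(P',f)$-pair for the
constant function $f=\SN$. So the elements of $\Phi(P')_n$ tolerate all the
elements of $\mathcal{R}$. As $\Phi(P')\subseteq\Phi(P)=P$, we get
$\Phi(P')\subseteq P'$, and therefore $P'=P$.

If $e\notin\Win$, then $(\dagger)$ and (A2) now give $\tau_e\in X_1$. So
$\pi_e\notin P_0$, by (A1) and Proposition \ref{diverge}. The converse is
Proposition \ref{separate}.

\emph{The greatest fixpoint.} For a term $g$, put
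$\tau^g=\lambda r~(g~0~r~\star)$. If $g$ is a variable, then $\tau^g$ is in
$X_1$ and fails $\bg_0$. Hence the terms $\mk_0(k,F_1(\bA))$, for
$\bA\in\mathcal{R}$, are in $\SN$. Let $P'_k$ be the least candidate that
contains $P_k$ and these terms.

Let $(a,g)$ be a $(P',f)$-pair. The term $(\tau^g~\rho)$ is in $\SN$ for every
$\rho$ in $\bigcup_kP'_k$. This means that $\tau^g$ is in $X_1$ and tolerates
all the elements of $\mathcal{R}$. By $(\dagger)$, $(F_1(\bA)~\tau^g)\in\SN$ for
$\bA\in\mathcal{R}$. As in Proposition \ref{adequate}, we deduce
$(\mk_0(k,F_1(\bA))~t~a~g)\in f(k)$. So $\mk_0(k,F_1(\bA))\in\Phi(P')_k$. Since
also $P=\Phi(P)\subseteq\Phi(P')$, we get $P'\subseteq\Phi(P')$, and therefore
$P'=P$.

In particular $\pi_e\in P_0$ when $e\notin\Lose$. The converse is again
Proposition \ref{separate}.

\emph{Complexity.} Hardness follows from Proposition \ref{game}. As $\Phi$ is
arithmetical, its least fixpoint, the intersection of the $P$ such that
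$\Phi(P)\subseteq P$, is $\Pi^1_1$. Dually, the greatest one is $\Sigma^1_1$.
The union of a chain of candidates is a candidate, so limit stages of the
iteration are unions. By Spector's theorem, a monotone arithmetical induction
closes by stage $\omega_1^{CK}$, and its earlier stages are hyperarithmetical
\cite[Chapter III]{Sacks}. None of these earlier stages can be $P$. \qed
\end{proof}

\subsection{Predicativity}

A countable pre-model, together with its denotation function, can be coded by a
set of numbers that satisfies an arithmetical condition. By Theorem \ref{main},
no such set is hyperarithmetical. This gives our first corollary, whose examples
are taken from \cite[Section VIII.4]{Simpson}.

\begin{corollary}
A theory of second-order arithmetic that holds in the $\omega$-model of
hyperarithmetical sets does not prove that $\HA$ has a countable pre-model. This
applies to $\Delta^1_1$ comprehension, $\Sigma^1_1$ choice and $\Sigma^1_1$
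dependent choice, with full induction.
\end{corollary}

Let $\mathrm{ML}_1$ be Martin-L\"of's type theory with finite types, $\Nat$,
$+$, $\Pi$, $\Sigma$, identity types and one universe closed under these
constructions, without W-types. A predicate is \emph{small} if it takes its
values in the universe. Strong normalization is expressed by the existence of a
bound on the lengths of reductions.

\begin{corollary}
One cannot construct in $\mathrm{ML}_1$ a pre-model of $\HA$ in which
$\den{N(0)}$ is a small predicate.
\end{corollary}

\begin{proof}
Interpret such a construction in Beeson's recursive model \cite{Beeson}. In this
model a type is a set of numbers with an equivalence relation, the elements of a
product are the indices of the partial recursive functions that are defined and
extensional on its domain, and the universe is generated inductively. Each type
former is arithmetical in its arguments. So, by effective transfinite recursion
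on this generation, every small type is hyperarithmetical.

Let $Y$ be the set of the $\pi$ for which the type ``$\pi\in\den{N(0)}$'' is
inhabited in the model. Define $X$ likewise from
``$\exists m~\pi\in\hat N(m)$''. The set $Y$ is a projection of a small
$\Sigma$-type, so it is hyperarithmetical.

The type ``$\pi\in\SN$'' is inhabited exactly when $\pi\in\SN$, and an
inhabitant can then be found by a search. Hence the type ``$\tau\in X_1$'' is
inhabited exactly when $(\tau~\rho)\in\SN$ for all $\rho\in X$, that is, when
$\tau\in X_1$. For the same reason, the hypothesis of (A2) is inhabited exactly
when it is true. The proofs of Propositions \ref{expansion} and \ref{adequate}
use only intuitionistic logic and induction on numbers, so they are valid in the
model. It follows that $(Y,X)$ is adequate, contradicting Proposition
\ref{hard}. \qed
\end{proof}

\begin{remark}
These are statements about definability, not about proof-theoretic strength.
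Theories that postulate fixpoints of positive operators without minimality are
reducible to predicative ones \cite{Feferman}, and the first pre-model of
\cite{DW05} needs no minimality. We make no claim about type theories with
W-types.
\end{remark}

\section{The theory $\mathcal{T}$}

To study G\"odel's system T, Dowek and Werner erase the numbers from
(\ref{rule}). They obtain a theory $\mathcal{T}$ that contains the rule
\[\varepsilon(\nat)\lra\forall p~(\varepsilon(p)\imp
(\varepsilon(\nat)\imp\varepsilon(p)\imp\varepsilon(p))\imp\varepsilon(p)).\]
The same phenomenon occurs in this theory, and even with a single propositional
rule and no quantifier.

\begin{theorem}
In every pre-model of $\mathcal{T}$, the candidate $\den{\varepsilon(\nat)}$ is
not hyperarithmetical, and every hyperarithmetical set is many-one reducible to
it. The same holds for $\den{B}$ in every pre-model of the rule
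$B\lra(B\imp\bot)\imp\bot$.
\end{theorem}

\begin{proof}
The proof of Proposition \ref{hard} uses three facts about the terms of
Definition \ref{interface}: adequacy, Proposition \ref{compute}, and the strong
normalization of the three final bodies in Proposition \ref{interpreter}. We
keep the terms of side $1$ and change those of side $0$.

For $\mathcal{T}$, let $X=Y=\den{\varepsilon(\nat)}$ and
\begin{align*}
\call_0(\rho,\tau)&=(\rho~\nat~\star~\lambda r\lambda u~i(\tau~r)),\\
\val_0(\rho)&=(\rho~\nat~i(\star)~\lambda r\lambda u~i(u)),\\
\mk_0(k,h)&=\lambda p\lambda a\lambda g~(\overline k~(g~\star)~
\fst(\langle a,(h~\lambda r~(\pred~(g~r~\star)))\rangle)).
\end{align*}
As $X$ denotes a universal proposition, it contains all the strongly normalizing
injections. So (A1) follows by assigning to $p$ the denotation of $\nat$.
Condition (A2) is proved as in Proposition \ref{adequate}. In Proposition
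\ref{compute}, the term $\pred$ cancels the injection inserted by $\call_0$.

For the propositional rule, let $X=Y=\den{B}$, and take on side $0$ the same
terms as on side $1$. Here $X$ is the set of the $\rho$ such that
$(\rho~\tau)\in\SN$ for all $\tau\in X_1$, so adequacy holds on side $0$ for the
same reason as on side $1$.

In both cases, the recursive calls in the final bodies remain blocked by the
variable $z$, and these bodies are in $\SN$. \qed
\end{proof}

\end{document}
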